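\documentclass[fleqn,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,mathtools,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dint}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{Which depth functions are dimension-invariant? Exact uniform consistency rates for depths built from distances and angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical spatial distribution function converges uniformly at rate $n^{-1/2}$, with a constant free of the dimension $d$. We determine which of its relatives do the same. For $h$-depths, radially weighted spatial distribution functions and angle-based depths with an arbitrary bounded monotone profile, we find the minimax uniform error for all $n$ and $d$, up to universal constants. The dimension enters only through a modulus of continuity of the profile, taken in the logarithm of the distance or in the Mercator coordinate of the angle. A bounded radial profile $K$, monotone or not, has a dimension-invariant root-$n$ rate if and only if $t\mapsto K(e^t)$ is Lipschitz.
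\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be an iid sample from a probability measure $P$ on $\R^d$, with empirical measure $\widehat P_n$. Write $\mathcal S_x=x/\|x\|$ for the Euclidean spatial sign, with $\mathcal S_0=0$. Two points $w,w'$ are seen from $x$ under the angle $\theta_x(w,w')=\arccos\langle \mathcal S_{x-w},\mathcal S_{x-w'}\rangle$. Given bounded Borel functions $K:[0,\infty)\to\R$ and $\phi:[0,\pi]\to\R$, called profiles, define
\begin{align*}
H_K(x,P)&=\int K(\|x-w\|)\dint P(w),\\
S_K(x,P)&=\int K(\|x-w\|)\,\mathcal S_{x-w}\dint P(w),\\
A_\phi(x,P)&=\iint \phi(\theta_x(w,w'))\dint P(w)\dint P(w').
\end{align*}
Every average of a bounded function of $x-w$ that is orthogonally invariant (if scalar) or equivariant (if $\R^d$-valued) is of the first or second form. The third form is also scale invariant, so it needs no bandwidth.

For $K\equiv1$, the function $S_K$ is the spatial distribution function (Chaudhuri, 1996; Koltchinskii, 1997), and $1-\|S_K\|$ is the spatial depth (Vardi and Zhang, 2000). Decreasing profiles lead to the localized spatial depth of Dutta et al.\ (2016). The function $H_{K(\cdot/h)}$ is the $h$-depth of Cuevas et al.\ (2007). The choice $\phi=\cos$ gives the squared norm of the spatial distribution function, and the indicator of $[\pi/2,\pi]$ gives the spherical depth of Elmore et al.\ (2006).

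\paragraph*{Motivation and contribution}
Gnettner, Yeon and Kokoszka (2026) proved that the expected uniform error of the empirical spatial distribution function is at most $4\sqrt{\pi/n}$, for every $P$ and $d$. They point out that few depths are known to behave in this way. We ask how rare the property really is: which profiles have it, and what does the dimension cost for the others?

Some sufficient conditions are known. Hilbert space methods give a dimension-invariant rate for $H_K$ if $K$ is positive definite in every dimension (see Wynne and Nagy, 2025), even uniformly in the bandwidth (Sriperumbudur et al., 2009). By Schoenberg (1938), the continuous profiles of this kind are the mixtures of Gaussians, so compact support is excluded. The contraction principle (Ledoux and Talagrand, 1991) covers Lipschitz functions of the squared distance, with a bound that grows with the radius of the data. For general monotone profiles, Vapnik--Chervonenkis theory gives the order $\sqrt{d/n}$ (Nolan and Pollard, 1987; Joshi et al., 2011). We are not aware of an earlier characterization, or of sharp rates between these two extremes.

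Our answer involves two quantities. The \emph{size} $b_F$ of $F\in\{H_K,S_K,A_\phi\}$ is $\sup K-\inf K$, $\sup_{r>0}|K(r)|$ or $\sup\phi-\inf\phi$, respectively. Let $M(\theta)=\log\tan(\theta/2)$ be the Mercator coordinate of an angle. The \emph{modulus} of $F$ is
\[
\omega_F(\delta)=\begin{cases}
\sup\{|K(r)-K(r')|: r,r'>0,\ |\log (r/r')|\le\delta\},&F=H_K,S_K,\\
\sup\{|\phi(\theta)-\phi(\theta')|: \theta,\theta'\in(0,\pi),\ |M(\theta)-M(\theta')|\le\delta\},&F=A_\phi.
\end{cases}
\]
For every monotone profile, Theorem~\ref{thm1} shows that the minimax uniform error is of order
\[
\frac{b_F+\sqrt m\,\omega_F(1/\sqrt m)}{\sqrt n},\qquad m=\min\{n,d\},
\]
and that the plug-in estimator attains it for all bandwidths at once. Theorem~\ref{thm2} drops monotonicity for the worst case over $d$ of $H_K$ and $S_K$. Neither theorem makes any assumption on $P$. Here are some consequences.
\begin{itemize}
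\item The profile $K(r)=(1-r^2)_+^\alpha$, $0<\alpha\le1$, has the rate $m^{(1-\alpha)/2}/\sqrt n$. Thus the Epanechnikov kernel is exactly at the threshold of dimension invariance.
\item The profile $\exp(-r^\alpha)$ has a dimension-invariant root-$n$ rate for every $\alpha>0$. So does $\sin(\log r)$, which has no limit at $0$ or at $\infty$.
\item A monotone $\phi$ has such a rate if and only if it is locally Lipschitz on $(0,\pi)$ with $\phi'(\theta)\sin\theta$ essentially bounded. No estimator of the spherical depth beats $\sqrt{m/n}$.
\end{itemize}

The argument of Gnettner et al.\ (2026) averages one-dimensional estimates over Gaussian projections. Such averages are analytic functions of the distance, so they cannot represent a general profile. We apply the projection to an imaginary power of the distance instead. This controls the logarithm of the distance modulo a fixed period. The missing multiple of the period is then recovered from a crude approximation of $x$ with at most two parameters.

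\section{Results}
Throughout, $c$ and $C$ are positive universal constants whose values may change, and $\asymp$ means equality up to such constants. The errors of the plug-in estimator and of the best, possibly randomized, estimator are
\begin{align*}
U_{n,d}(F)&=\sup_P\,\E\sup_{x\in\R^d}\|F(x,\widehat P_n)-F(x,P)\|,\\
L_{n,d}(F)&=\inf_{\widehat F}\,\sup_P\,\E\sup_{x\in\R^d}\|\widehat F(x)-F(x,P)\|.
\end{align*}

\begin{Theorem}\label{thm1}
Let $F\in\{H_K,S_K,A_\phi\}$ have a bounded monotone profile. Let $n,d\ge1$, with $d\ge2$ if $F=A_\phi$, and put $m=\min\{n,d\}$. Then
\[
L_{n,d}(F)\asymp U_{n,d}(F)\asymp\frac{b_F+\sqrt m\,\omega_F(1/\sqrt m)}{\sqrt n}.
\]
For $H_K$ and $S_K$, the upper bound remains true if $K$ is replaced by $K(\cdot/h)$ and the supremum inside the expectation also runs over $h>0$.
\end{Theorem}

The proofs use three standard facts. For $v\in\mathbb C^n$ put $|v|_n^2=n^{-1}\sum_i|v_i|^2$, and let $\dist_n$ be the corresponding distance. With iid standard normal $\gamma_1,\ldots,\gamma_n$, the Gaussian complexity of a bounded set $V\subseteq\mathbb C^n$ is
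\[
G(V)=\frac1{\sqrt n}\,\E\sup_{v\in V}\Big|\sum_{i=1}^n\gamma_iv_i\Big|.
\]
It is the supremum of its values on finite subsets, and it does not change under closure. Complex sets are handled through their real and imaginary parts.
\begin{itemize}
\item[(F1)] \emph{Majorizing measure theorem} (Talagrand, 2014, Chapter 2). For finite $V\subseteq\R^n$ there are sets $V_s\subseteq\R^n$ with $\#V_s\le\exp(2^s)$ such that $\sum_{s\ge0}2^{s/2}\dist_n(v,V_s)\le C\,G(V)$ for all $v\in V$.
\item[(F2)] \emph{Generic chaining} (same reference). If $\kappa\ge1$ and $\#V_s\le\exp(\kappa2^s)$ for all $s\ge0$, then
\[
G(V)\le C\sqrt\kappa\,\sup_{v\in V}\Big(|v|_n+\sum_{s\ge0}2^{s/2}\dist_n(v,V_s)\Big).
\]
\item[(F3)] The \emph{pseudo-dimension} of $V\subseteq\R^n$ is the largest size of a set $I$ of indices with thresholds $t_i$ such that every subset of $I$ equals $\{i\in I:v_i>t_i\}$ for some $v\in V$. Coordinatewise monotone maps do not increase it. If it is at most $D$, where $D\ge1$, and $V\subseteq[-1,1]^n$, then $V$ contains an $\varepsilon$-net for $|\cdot|_n$ of size at most $(2/\varepsilon)^{CD}$ for each $\varepsilon\in(0,1]$ (Mendelson and Vershynin, 2003). If $V$ has $p$ real parameters and each condition $v_i>t$ is a Boolean combination of boundedly many polynomial inequalities of bounded degree in them, then the pseudo-dimension is at most $Cp$ (Goldberg and Jerrum, 1995).
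\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The lower bound is Lemma~\ref{lower} below. For the upper bound, put $\delta=1/\sqrt m$. We may rescale the profile so that $b_F+\omega_F(\delta)/\delta=1$. Adding a constant to the profile does not change the error of $H_K$ or $A_\phi$, and $K(0)$ does not enter $S_K$. Hence we may also assume that the profile has values in $[-1,1]$.

Let $k_0(t)=K(e^t)$, respectively $k_0(t)=\phi(M^{-1}(t))$, and define
\[
k(t)=\frac1\delta\int_t^{t+\delta}k_0(s)\dint s,\qquad t\in\R.
\]
At infinite $t$, which corresponds to $r=0$ or $\theta\in\{0,\pi\}$, put $k=k_0$. On $\R$ the function $k$ is monotone and $1$-Lipschitz, and $|k-k_0|\le\omega_F(\delta)\le\delta$ everywhere.

Fix points $w_i,w_i'\in\R^d$, and let $V$ be one of the sets
\[
\big\{(K(\|x-w_i\|/h))_i: x\in\R^d,\ h>0\big\},\qquad\big\{(\phi(\theta_x(w_i,w_i')))_i:x\in\R^d\big\}.
\]
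Its pseudo-dimension is at most $n$, and at most $Cd$ by (F3). Let $V'$ be the same set with $k$ in place of $k_0$. Lemma~\ref{lip} gives $G(V')\le C$, and then Lemma~\ref{rough} gives
\begin{equation}\label{eq:G}
G(V)\le C(1+\delta\sqrt m)\le C.
\end{equation}
By Lemmas~\ref{signs} and~\ref{decode}, the vectors $(K(\|x-w_i\|/h)\langle u,\mathcal S_{x-w_i}\rangle)_i$, with $x\in\R^d$, $h>0$ and $\|u\|=1$, also form a set with $G\le C$.

By symmetrization, and since $\E|\gamma_i|=\sqrt{2/\pi}$, the expected uniform deviation of an empirical mean is at most $\sqrt{2\pi/n}$ times the largest Gaussian complexity of the function class on $n$ points. This proves the upper bound for $H_K$ and $S_K$.

For $A_\phi$ we may assume $n\ge2$. The plug-in estimator differs from the corresponding U-statistic by at most $2/n$. The latter is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). Symmetrization and \eqref{eq:G}, applied to $\lfloor n/2\rfloor$ pairs, complete the proof.
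\end{proof}

\begin{Theorem}\label{thm2}
Let $K$ be any bounded Borel profile and $F\in\{H_K,S_K\}$. Then
\[
\sup_dL_{n,d}(F)\asymp\sup_dU_{n,d}(F)\asymp\frac{b_F}{\sqrt n}+\omega_F\Big(\frac1{\sqrt n}\Big).
\]
In particular, these quantities tend to zero if and only if $t\mapsto K(e^t)$ is uniformly continuous on $\R$. Moreover, the following are equivalent.
\begin{itemize}
\item[(i)] The function $t\mapsto K(e^t)$ is Lipschitz on $\R$.
\item[(ii)] $\sup_dU_{n,d}(F)=O(n^{-1/2})$.
\item[(iii)] For each probability measure $P$ on a separable Hilbert space $\mathbb H$ of infinite dimension, $\sup_{x\in\mathbb H}\|F(x,\widehat P_n)-F(x,P)\|=O_P(n^{-1/2})$.
\end{itemize}
\end{Theorem}

\begin{proof}
The lower bound is Lemma~\ref{lower} with $d=n$. For the upper bound, repeat the previous proof with $m=n$ and $h=1$. Monotonicity is not needed now, because the pseudo-dimension is always at most $n$ and part (a) of Lemma~\ref{lip} applies. The bound also holds in $\mathbb H$, since any finite subset of the relevant sets of vectors arises in a finite-dimensional subspace. Thus (i) implies (ii) and (iii).

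If (i) fails, subadditivity of $\omega_F$ shows that $\sqrt N\omega_F(1/\sqrt N)$ is unbounded. So (ii) fails. To disprove (iii), we use the cubes constructed in the proof of Lemma~\ref{lower}. By \eqref{eq:gap}, for every $l\ge1$ there is a cube in $\mathbb H$ with some order $N_l$ and gap $\Delta_l\ge2^l/\sqrt{N_l}$. Let $P_l$ be uniform on its points $w_{j,+}$, let $P=\sum_l2^{-l}P_l$, and take $n=2^lN_l$.

Each atom of $P_l$ occurs in the sample with probability at least $1/2$. Let $I$ contain one sample index for each atom that occurs. For Rademacher signs $\epsilon_i$, Jensen's inequality gives
\[
\E\max_\tau\Big|\sum_{i=1}^n\epsilon_if_\tau(X_i)\Big|\ge\E\max_\tau\sum_{i\in I}\epsilon_if_\tau(X_i)=\frac{\Delta_l}2\,\E\#I\ge\frac{2^{l/2}\sqrt n}4.
\]
By desymmetrization and bounded differences (Wainwright, 2019, Proposition 4.12), the uniform error is at least $(2^{l/2}/8-C\sup|K|)/\sqrt n$ with probability at least $1/2$. Letting $l\to\infty$ shows that (iii) fails.
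\end{proof}

The next lemma is the core of the upper bounds.

\begin{Lemma}\label{lip}
Let $k:[-\infty,\infty]\to[-1,1]$ be $1$-Lipschitz on $\R$, and let $w_i,w_i'\in\R^d$ for $i\le n$. Each of the following sets has $G\le C$:
\begin{itemize}
\item[(a)] $\{(k(\log\|x-w_i\|))_i:x\in\R^d\}$;
\item[(b)] $\{(k(\log(\|x-w_i\|/h)))_i:x\in\R^d,\ h>0\}$, if $k$ is monotone on $\R$;
\item[(c)] $\{(k(M(\theta_x(w_i,w_i'))))_i:x\in\R^d\}$, if $k$ is monotone on $\R$.
\end{itemize}
\end{Lemma}

\begin{proof}
\emph{Step 1: degenerate positions.} We may assume $d\ge2$. Suppose that $x$ is one of the given points, and let $J_x$ be the set of indices at which it occurs. Approach $x$ by other points and pass to a convergent subsequence of their vectors. The vector of $x$ differs from the limit by $\lambda u^x$, where $|\lambda|\le2$ and $u^x\in[-1,1]^n$ is supported on $J_x$ and depends only on $x$. In (a) and (b), $u^x$ is the indicator of $J_x$. Each index lies in at most two sets $J_x$, so
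\[
G(\{u^x\})\le\Big(\sum_x|u^x|_n^2\Big)^{1/2}\le\sqrt2.
\]
We may therefore exclude these $x$.

In (c), coordinates with $w_i=w_i'$ are now constant and can be discarded. Put $B_i=\{w_i\}$ in (a) and (b), and let $B_i$ be the line through $w_i$ and $w_i'$ in (c). It suffices to treat $x\notin\bigcup_iB_i$. Indeed, in (c) the remaining $x$ are covered by continuity if $k(\pm\infty)$ are the limits of $k$. Other values add bounded multiples of the indicators of $\pm\infty$. These indicators are the pointwise limits, as $l\to\infty$, of the functions $\min\{1,(\pm t-l)_+\}$, so they obey the same bound.

\emph{Step 2: the phases.} In (c), write $\theta_i=\theta_x(w_i,w_i')$. Let $\bar t$ be the truncation of $t$ to $[-1,1]$, and put $k_\pm(t)=k(\pm\max\{t,1\})-k(\pm1)$. Then
\[
k(t)=k(\bar t)+\tfrac12(1+\bar t)\,k_+(|t|)+\tfrac12(1-\bar t)\,k_-(|t|).
\]
The truncation of $M(\theta)$ is a Lipschitz function of $\theta$, and $k_\pm/2$ satisfy the assumptions on $k$. By Lemmas~\ref{signs} and~\ref{decode}, it is enough to treat $(k(|M(\theta_i)|))_i$.

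In all three cases we are left with vectors $(k(g_i))_i$. Here $g_i=\log(\|x-w_i\|/h)$ in (a) and (b), with $h=1$ in (a). In (c), the formula for the area of a triangle gives
\[
g_i=\log\frac{1+|\cos\theta_i|}{\sin\theta_i}
=\log(1+|\cos\theta_i|)+\log\frac{\|x-w_i\|\,\|x-w_i'\|}{\dist(x,B_i)\,\|w_i-w_i'\|}.
\]
Let $\chi(t)=\exp(\mathrm it/5)$, where $\mathrm i$ is the imaginary unit, and put $z_i=\chi(g_i)$. Since $\chi$ turns sums into products, Lemmas~\ref{phase}, \ref{signs} and~\ref{decode} show that the vectors $z$ form a set with $G\le C$.

The map $\chi$ is bi-Lipschitz on intervals of length $10$. So for each $a\in\R$ there is a $C$-Lipschitz function $f_a:\mathbb C\to[-1,1]$ with
\begin{equation}\label{eq:fa}
f_a(\chi(t))=k(t)\qquad\text{whenever }|t-a|\le5.
\end{equation}
Fix $\varepsilon\in(0,1]$. By Lemma~\ref{decode}, it remains to construct a random set of at most $\exp(C/\varepsilon)$ decoders that recovers each $(k(g_i))_i$ from $z$ with expected error at most $C\varepsilon$.

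\emph{Step 3: a crude approximation of $x$.} Draw $\lceil\varepsilon^{-2}\rceil$ indices independently and uniformly. Given $x$, let $j$ be a drawn index that minimizes $\dist(x,B_j)$. Call this distance $\rho$, and let $y$ be the point of $B_j$ nearest to $x$. An index $i$ is \emph{good} if $\dist(x,B_i)\ge\rho$. By exchangeability, the expected proportion of indices that are not good is at most $\varepsilon^2$.

Identify $\R^d$ with $\R^d\times\{0\}$ and put $x^*=(y,\rho)\in\R^{d+1}$. If $i$ is good and $w\in B_i$, then $\|x-w\|\le\rho+\|y-w\|$ and $\|y-w\|\le2\|x-w\|$. Consequently,
\begin{equation}\label{eq:star}
\|x-w\|/\sqrt2\le\|x^*-w\|\le\sqrt5\,\|x-w\|.
\end{equation}
The same inequalities follow for the distances to $B_i$.

\emph{Step 4: decoders for (a).} Put $a_i=\log\max\{\rho,\|w_i-w_j\|\}$. For good $i$, \eqref{eq:star} gives $|g_i-a_i|\le2$, and hence $k(g_i)=f_{a_i}(z_i)$.

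Sort the indices by $\|w_i-w_j\|$. The decoder $(f_{a_i})_i$ uses the single function $f_{\log\rho}$ on an initial segment, and after it functions that depend only on $i$ and $j$. Round the length of the segment up to a multiple of $\lceil\varepsilon^2n\rceil$, or to $n$ if that is smaller. This affects at most $\varepsilon^2n$ coordinates and leaves at most $\varepsilon^{-2}+1$ possible lengths.

The functions $f_a$ are uniformly bounded and $C$-Lipschitz. So they contain an $\varepsilon$-net of size at most $\exp(C/\varepsilon)$ for the supremum norm on the unit circle. Replace $f_{\log\rho}$ by a nearest element of this net. Counting the choices of $j$, the length and the net element, we obtain at most $\exp(C/\varepsilon)$ decoders. The error is at most $\varepsilon$ outside an expected proportion $2\varepsilon^2$ of the coordinates, and at most $2$ everywhere. Its expected norm is therefore at most $C\varepsilon$.

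\emph{Step 5: decoders for (b) and (c).} Put
\[
a_i=\log\frac{\|x^*-w_i\|}h\ \text{ in (b)},\qquad
a_i=\log\frac{\|x^*-w_i\|\,\|x^*-w_i'\|}{\dist(x^*,B_i)\,\|w_i-w_i'\|}\ \text{ in (c)}.
\]
For good $i$, \eqref{eq:star} gives $|g_i-a_i|\le4$. For fixed $j$, the vector $a$ has two real parameters, namely $(\rho,h)$ or $(\rho,y)$. By (F3), these vectors form a set of pseudo-dimension at most $C$.

Since $k$ is monotone, there is a set $Z$ of at most $C/\varepsilon$ reals such that $k$ varies by at most $\varepsilon$ on each component of $\R\setminus Z$. Cut $\R$ at all integers within distance $5$ of $Z$. This yields intervals $I_1<\dots<I_R$, open on the right, with $R\le C/\varepsilon$. For each $l$, either $I_l$ has length one or $I_l+[-4,4]$ misses $Z$. In the first case let $\tilde f_l=f_a$, where $a$ is the midpoint of $I_l$. In the second case let $\tilde f_l$ be constant, equal to a value of $k$ on $I_l$. Either way,
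\[
|\tilde f_l(\chi(t))-k(t)|\le\varepsilon\qquad\text{for }t\in I_l+[-4,4].
\]
Define $l_i$ by $a_i\in I_{l_i}$. The decoder $(\tilde f_{l_i})_i$ errs by at most $\varepsilon$ at good indices. For fixed $j$, the vectors $(l_i/R)_i$ have pseudo-dimension at most $C$, so they contain an $(\varepsilon/R)$-net of size at most $(2/\varepsilon)^C$. Two such vectors within distance $\varepsilon/R$ differ in at most $\varepsilon^2n$ coordinates. Hence the decoders of the net elements, over all drawn $j$, achieve expected error at most $C\varepsilon$.
\end{proof}

\begin{Lemma}\label{phase}
Let each of $B_1,\ldots,B_n$ be a point or a line in $\R^d$, and let $\chi(t)=\exp(\mathrm it/5)$. The vectors $(\chi(\log\dist(x,B_i)))_i$, $x\notin\bigcup_iB_i$, form a set with $G\le C$.
\end{Lemma}

\begin{proof}
A point can be replaced by the line through it in an additional coordinate direction. So let $B_i=w_i+\R u_i$ with $\|u_i\|=1$. Let $Y$ be a matrix with two rows and iid standard normal entries. Then
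\[
\ell_i(z)=\det(Yx-Yw_i,\,Yu_i)
\]
is a linear form in $z=(1,Yx)\in\R^3$. It has the law of $\dist(x,B_i)\,\xi$, where $\xi$ is the determinant of a standard normal $2\times2$ matrix. Since $|\xi|$ is standard exponential,
\[
\E_Y\,\chi(\log|\ell_i(z)|)=\Gamma(1+\mathrm i/5)\,\chi(\log\dist(x,B_i)).
\]
The gamma function has no zeros. By Jensen's inequality, it suffices to show $G(W)\le C$ for
\[
W=\big\{(\chi(\log|\ell_i(z)|))_i:z\in\R^p,\ \ell_i(z)\ne0\text{ for all }i\big\},
\]
where $p\le3$ and the $\ell_i$ are arbitrary linear forms. We may assume that they span the dual of $\R^p$. By (F2), it is enough to cover $W$ by $(2/\varepsilon)^C$ balls of radius $C\varepsilon$, for each $\varepsilon\in(0,1]$.

The sets $\{i:|\ell_i(y)|>|\ell_i(z)|\}$, $y,z\in\R^p$, have bounded Vapnik--Chervonenkis dimension. Hence some set $J$ of at most $C\varepsilon^{-3}$ indices meets each of them that has at least $\varepsilon^2n$ elements (Haussler and Welzl, 1987). Add at most three indices so that the forms indexed by $J$ span the dual.

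Given $z$, choose $j_1,\ldots,j_p\in J$ to maximize
\[
\frac{|\det(\ell_{j_1},\ldots,\ell_{j_p})|}{|\ell_{j_1}(z)\cdots\ell_{j_p}(z)|}.
\]
Let $y_1,\ldots,y_p$ be the basis dual to the chosen forms, so that $z=\sum_l\lambda_ly_l$ with $\lambda_l=\ell_{j_l}(z)\neq0$. Put $\beta_{il}=\ell_i(\lambda_ly_l)/\ell_i(z)$. Replacing $j_l$ by $i$ multiplies the displayed ratio by $|\beta_{il}|$. Hence $|\beta_{il}|\le1$ for $i\in J$. By the choice of $J$, we have $\max_l|\beta_{il}|\le1$ for all but at most $3\varepsilon^2n$ indices $i$.

The function $\psi(\beta)=\beta\,\chi(-\log|\beta|)$, with $\psi(0)=0$, is $2$-Lipschitz. Since $\sum_l\beta_{il}=1$,
\[
\chi(\log|\ell_i(z)|)=\sum_{l:\,\ell_i(y_l)\ne0}\chi(\log|\lambda_l|)\,\chi(\log|\ell_i(y_l)|)\,\psi(\beta_{il}).
\]
Truncating all $\beta_{il}$ to $[-1,1]$ changes this vector by at most $C\varepsilon$ in $|\cdot|_n$. The middle factors are determined by $j_1,\ldots,j_p$, for which there are at most $(\#J)^3$ choices. The first factors are $p$ points on the unit circle. For each $l$, the truncated vectors $(\beta_{il})_i$ have pseudo-dimension at most $C$ by (F3). Taking $\varepsilon$-nets of the circle and of these vectors gives the required cover.
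\end{proof}

\begin{Lemma}\label{signs}
The vectors $(\langle u,\mathcal S_{x-w_i}\rangle)_i$, with $x\in\R^d$ and $\|u\|=1$, form a set with $G\le C$. So do the vectors $(\theta_x(w_i,w_i'))_i$, with $x$ different from all $w_i$ and $w_i'$.
\end{Lemma}

\begin{proof}
This is the argument of Gnettner et al.\ (2026), with Gaussian multipliers. For reals $t_1,\ldots,t_n$, sorting and L\'evy's inequality give $\E\sup_t|\sum_i\gamma_i\sgn(t-t_i)|^2\le8n$. For a standard normal vector $Y$,
\begin{align*}
\langle u,\mathcal S_{x-w}\rangle&=\sqrt{\pi/2}\;\E\big[\langle Y,u\rangle\sgn(\langle Y,x\rangle-\langle Y,w\rangle)\big],\\
\theta_x(w,w')&=\frac\pi2\,\E\big[\sgn(\langle Y,x\rangle-Z_-)-\sgn(\langle Y,x\rangle-Z_+)\big],
\end{align*}
where $Z_-$ and $Z_+$ are the smaller and the larger of $\langle Y,w\rangle$ and $\langle Y,w'\rangle$. The second identity is Sheppard's formula. Both claims now follow from the Cauchy--Schwarz inequality.
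\end{proof}

\begin{Lemma}\label{decode}
Let $q\in\mathbb N$ and $\kappa\ge1$. For $t$ in an index set $T$, let $v^t\in[-1,1]^n$ and $z^t\in(\R^q)^n$. Assume that each of the $q$ components of $z^t$ ranges over a subset of $\R^n$ with $G\le\kappa$. A \emph{decoder} is a tuple $f=(f_1,\ldots,f_n)$ of $\kappa$-Lipschitz real functions on $\R^q$, acting by $f(z)=(f_i(z_i))_i$. Suppose that for each $\varepsilon\in(0,1]$ there is a random set $\mathcal D_\varepsilon$ of at most $\exp(\kappa/\varepsilon)$ decoders such that
\[
\E\min_{f\in\mathcal D_\varepsilon}|v^t-f(z^t)|_n\le\kappa\varepsilon\qquad\text{for every }t\in T.
\]
Then $G(\{v^t:t\in T\})$ is bounded by a constant that depends only on $\kappa$ and $q$.
\end{Lemma}

With a single decoder, the lemma shows that bounded coordinatewise Lipschitz functions of a bounded number of sets with $G\le C$ again have $G\le C$. This includes products of uniformly bounded sets.

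\begin{proof}
We may assume that $T$ is finite. Apply (F1) to each component of $z^t$, and let $Z_s$ be the product of the $q$ resulting sets. The random set $V_s=\{f(z):f\in\mathcal D_{2^{-s}},\,z\in Z_s\}$ has at most $N_s=\exp((\kappa+q)2^s)$ elements. By the Lipschitz property, $\rho_s(t)=\E\dist_n(v^t,V_s)$ satisfies
\[
\sum_{s\ge0}2^{s/2}\rho_s(t)\le\kappa\sum_{s\ge0}2^{-s/2}+Cq\kappa^2.
\]
By Markov's inequality, the closed ball with center $v^t$ and radius $2\rho_s(t)$ meets $V_s$ with probability at least $1/2$. Hence at most $2N_s$ of these balls can be pairwise disjoint. Go through the balls in order of increasing radius, and keep each one that is disjoint from those already kept. Every $v^t$ is then within $4\rho_s(t)$ of a kept center. Apply (F2) to these deterministic sets of centers.
\end{proof}

\begin{Lemma}\label{rough}
Let $V\subseteq\R^n$ have pseudo-dimension at most $D$, where $D\ge1$. Suppose that for each $v\in V$ there is $v'\in V'$ with $\max_i|v_i-v_i'|\le\delta$. Then $G(V)\le C(G(V')+\delta\sqrt D)$.
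\end{Lemma}

\begin{proof}
We may assume that $V$ and $V'$ are finite. Take sets $V_s'$ for $V'$ from (F1), and let $[\,\cdot\,]_\delta$ denote coordinatewise truncation to $[-\delta,\delta]$. For $a\in V_s'$, the set $\{[v-a]_\delta:v\in V\}$ has pseudo-dimension at most $D$. By (F3), it is covered by at most $\exp(2^s)$ balls of radius $2\delta\exp(-c2^s/D)$. Let $V_s$ consist of all $a\in V'_s$ shifted by the corresponding centers, so that $\#V_s\le\exp(2^{s+1})$.

The $i$-th coordinate of $v-a-[v-a]_\delta$ has absolute value $(|v_i-a_i|-\delta)_+\le|v_i'-a_i|$. Choosing $a$ nearest to $v'$ gives
\[
\dist_n(v,V_s)\le\dist_n(v',V_s')+2\delta\exp(-c2^s/D).
\]
Finally, $\sum_s2^{s/2}\exp(-c2^s/D)\le C\sqrt D$ and $|v|_n\le C\,G(V')+\delta$. The claim follows from (F2).
\end{proof}

\begin{Lemma}\label{lower}
The lower bound on $L_{n,d}(F)$ in Theorem~\ref{thm1} holds for every bounded Borel profile.
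\end{Lemma}

\begin{proof}
A \emph{cube} of order $N$ and gap $\Delta$ consists of distinct points $w_{j,s}$, where $j\le N$ and $s=\pm1$, and functions $f_\tau$, $\tau\in\{\pm1\}^N$, such that $f_\tau(w_{j,s})=\alpha_{s\tau_j}$ for two numbers with $|\alpha_+-\alpha_-|=\Delta$. We claim that if $N\le n$, every estimator satisfies
\begin{equation}\label{eq:assouad}
\sup_P\,\E\max_\tau\Big|\widehat f_\tau-\int f_\tau\dint P\Big|\ge c\,\Delta\sqrt{N/n}.
\end{equation}
Put $\eta=\frac14\sqrt{N/n}$. For $\sigma\in\{\pm1\}^N$, let $P_\sigma$ give mass $(1+\eta s\sigma_j)/(2N)$ to $w_{j,s}$. Then
\[
\max_\tau\Big|\int f_\tau\dint(P_\sigma-P_{\sigma'})\Big|=\frac{\eta\Delta}N\,\#\{j:\sigma_j\ne\sigma_j'\}.
\]
If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the sample is at most $3n\eta^2/N=3/16$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\sigma$ then has expected Hamming error at least $N/4$ for some $\sigma$. Applying this to the $\sigma$ whose integrals are nearest to $(\widehat f_\tau)_\tau$ proves \eqref{eq:assouad}. For $N=1$ the argument needs only one function that takes the two values $\alpha_\pm$.

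\emph{The cases $H_K$ and $S_K$.} Take $N=1$ and $x=0$. For $H_K$ use two points at arbitrary distances from $0$. For $S_K$ use the points $\pm re_1$ and the first coordinate. This gives $L_{n,d}(F)\ge cb_F/\sqrt n$.

Now let $N\le d$. We may assume $\omega_F(1/\sqrt N)>0$. Choose $0<r<r'$ with $\log(r'/r)\le1/\sqrt N$ and $|K(r)-K(r')|\ge\omega_F(1/\sqrt N)/\sqrt2$. Since
\[
\frac{r'^2-r^2}{r'^2+r^2}=\tanh\log(r'/r)\le\frac1{\sqrt N},
\]
there are $0<a\le a'$ with $a^2+a'^2=(r^2+r'^2)/2$ and $2aa'/\sqrt N=(r'^2-r^2)/2$. Put $w_{j,s}=sae_j$ and $x_\tau=a'\tau/\sqrt N$, in the first $N$ coordinates. Then $\|x_\tau-w_{j,s}\|$ equals $r$ if $s\tau_j=1$, and $r'$ otherwise.

For $H_K$, the functions $f_\tau(w)=K(\|x_\tau-w\|)$ form a cube. For $S_K$, multiply them by $\langle\mathcal S_{x_\tau-w},\tau/\sqrt N\rangle$. On the points $w_{j,s}$ this factor takes the two values $(a'-a/\sqrt N)/r$ and $(a'+a/\sqrt N)/r'$, according to the sign of $s\tau_j$. Both are within $C/\sqrt N$ of $a'/\sqrt{a^2+a'^2}\ge1/\sqrt2$. In either case the gap satisfies
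\begin{equation}\label{eq:gap}
\Delta\ge\tfrac12\,\omega_F(1/\sqrt N)-Cb_F/\sqrt N.
\end{equation}
Take $N=m$ in \eqref{eq:assouad}, and add a suitable multiple of the bound $L_{n,d}(F)\ge cb_F/\sqrt n$ to absorb the negative term.

\emph{The case $A_\phi$.} For $x\ne0$ and the point mass $\delta_0$ at the origin,
\[
\int\phi(\theta_x(0,w))\dint P(w)=2A_\phi\big(x,\tfrac12P+\tfrac12\delta_0\big)-\tfrac12A_\phi(x,P)-\tfrac12\phi(0).
\]
A sample from the mixture can be simulated from a sample from $P$. So the minimax uniform error for the left-hand side is at most $\frac52L_{n,d}(A_\phi)$, and we may use cubes of the functions $\phi(\theta_x(0,\cdot))$.

Let $\|x\|=1$ and $\|w\|=2$, and let $\zeta$ be the angle between these vectors. Then $\theta=\theta_x(0,w)$ satisfies $\cos\theta=(1-2\cos\zeta)/\sqrt{5-4\cos\zeta}$. The map $\zeta\mapsto\theta$ is a bijection of $[0,\pi]$, and
\[
\Big|\frac{\mathrm dM(\theta)}{\mathrm dM(\zeta)}\Big|=\frac{2-\cos\zeta}{\sqrt{5-4\cos\zeta}}\ge\frac{\sqrt3}2.
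\]
As every angle occurs, the case $N=1$ gives $L_{n,d}(A_\phi)\ge cb_F/\sqrt n$.

Now let $N=\min\{n,d-1\}$, so that $m/2\le N\le m$. Take $\theta_+\ne\theta_-$ in $(0,\pi)$ with $|M(\theta_+)-M(\theta_-)|\le1/(2\sqrt m)$. The corresponding angles satisfy $|M(\zeta_+)-M(\zeta_-)|\le1/\sqrt N$. Write $\cos\zeta_\pm=\mu\pm\nu$. We have $\cos\zeta=-\tanh M(\zeta)$, and the functions $\log(1\pm\tanh t)$ are $2$-Lipschitz. It follows that $|\nu|\le(1-|\mu|)\tanh(1/\sqrt N)$, and so $|\mu|+\sqrt N|\nu|\le1$.

Hence there are $a,a'$ with $\cos(a\mp a')=\mu\pm\sqrt N\nu$. Put
\[
x_\tau=(\cos a)\,e_d+(\sin a)\,\tau/\sqrt N,\qquad w_{j,s}=2\big((\cos a')\,e_d+s(\sin a')\,e_j\big).
\]
Then $\langle x_\tau,w_{j,s}\rangle/2=\mu+s\tau_j\nu$, which gives a cube with gap $|\phi(\theta_+)-\phi(\theta_-)|$. Apply \eqref{eq:assouad}, take the supremum over $\theta_\pm$, and use $\omega_F(1/\sqrt m)\le2\,\omega_F(1/(2\sqrt m))$.
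\end{proof}

\begin{Remark}
Uniformity in the bandwidth can fail without monotonicity. Let $K(e^t)$ interpolate linearly between values $\pm1$ at the integers, arranged so that every finite string of signs occurs. Theorem~\ref{thm2} gives a dimension-invariant root-$n$ rate for each fixed bandwidth. But if $P$ is uniform on $\{e^1,\ldots,e^{2n}\}\subset\R$, some $h$ makes $K(\cdot/h)$ equal to $1$ on the sample and to $-1$ on the other atoms. The error of the $h$-depth at $x=0$ is then at least $1$.
\end{Remark}

\begin{Remark}
The use of Gaussian projections is taken from Gnettner et al.\ (2026), whose bound for $K\equiv1$ has an explicit constant, unlike ours. Lemma~\ref{decode} is a chain rule in the spirit of Maurer (2016). Replacing a point by its projection and its distance, as in \eqref{eq:star}, is a device from the coreset literature (Sohler and Woodruff, 2018). The basis of maximal volume in Lemma~\ref{phase} is Auerbach's. The cubes in Lemma~\ref{lower} rest on the classical shattering of $N$ orthonormal vectors with margin $1/\sqrt N$. Related configurations give the lower bounds for subsamples in Phillips and Tai (2020).
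\end{Remark}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} 91, 862--872.

Cuevas, A., Febrero, M. and Fraiman, R. (2007). Robust estimation and classification for functional data via projection-based depth notions. \emph{Comput. Statist.} 22, 481--496.

Dutta, S., Sarkar, S. and Ghosh, A. K. (2016). Multi-scale classification using localized spatial depth. \emph{J. Mach. Learn. Res.} 17.

Elmore, R. T., Hettmansperger, T. P. and Xuan, F. (2006). Spherical data depth and a multivariate median. \emph{DIMACS Ser. Discrete Math. Theoret. Comput. Sci.} 72, 87--101.

Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

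Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 131--148.

Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 127--151.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Joshi, S., Kommaraju, R. V., Phillips, J. M. and Venkatasubramanian, S. (2011). Comparing distributions and shapes using the kernel distance. \emph{Proc. 27th Symposium on Computational Geometry}.

Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. \emph{Ann. Statist.} 25, 435--477.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Maurer, A. (2016). A chain rule for the expected suprema of Gaussian processes. \emph{Theoret. Comput. Sci.} 650, 109--122.

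Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 37--55.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. \emph{Ann. Statist.} 15, 780--799.

Phillips, J. M. and Tai, W. M. (2020). Near-optimal coresets of kernel density estimates. \emph{Discrete Comput. Geom.} 63, 867--887.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.

Sohler, C. and Woodruff, D. P. (2018). Strong coresets for $k$-median and subspace approximation: goodbye dimension. \emph{Proc. 59th FOCS}. arXiv:1809.02961.

Sriperumbudur, B. K., Fukumizu, K., Gretton, A., Lanckriet, G. R. G. and Sch\"olkopf, B. (2009). Kernel choice and classifiability for RKHS embeddings of probability distributions. \emph{Adv. Neural Inf. Process. Syst.} 22.

Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

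Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vardi, Y. and Zhang, C.-H. (2000). The multivariate $L_1$-median and associated data depth. \emph{Proc. Natl. Acad. Sci. USA} 97, 1423--1426.

Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

Wynne, G. and Nagy, S. (2025). Statistical depth meets machine learning: kernel mean embeddings and depth in functional data analysis. \emph{Int. Stat. Rev.} 93, 317--348.

\endgroup
\end{document}
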